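\documentclass[preprint]{elsarticle}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\OA}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\ZA}{\mathcal{Z}}
\newcommand{\RA}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Q-Learning Can Oscillate Forever in Ergodic Non-Markovian Environments:\\
Thresholds for Stepsizes and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chandak, Shah, Borkar and Dodhia state that Q-learning with Robbins--Monro stepsizes converges almost surely in every stationary ergodic environment whose kernel depends continuously on the past. We show that this is false and determine when it holds. A nonincreasing Robbins--Monro sequence $a(n)$ has this property if and only if $na(n)$ is bounded. Let $v_k$ be the largest total variation influence on the next observation of the past beyond lag $k$. When $na(n)\to\infty$, a nonincreasing bound $v_k\le\bar v_k$, with $0<\bar v_k<1$ and $\bar v_k\to0$, guarantees convergence if and only if $\sum_n\prod_{k<n}(1-\bar v_k)=\infty$. Otherwise one environment defeats every finite agent. For strictly positive kernels, $\sum_kv_k^2<\infty$ guarantees convergence. Yet whenever $na(n)$ is unbounded, there is a nearly uniform kernel with $v_k=O(k^{-1/2}\log^2k)$ for which, under uniform exploration and for every finite window of observations, even the greedy policy never settles.
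\end{abstract}

\end{frontmatter}

\section{Introduction}

Building on the agent state model of Dong, Van Roy and Zhou \cite{Dong}, Chandak, Shah, Borkar and Dodhia \cite{CSBD} studied Q-learning for observations with no Markov structure. An agent compresses its observations $O_n$ and controls $U_n$ into a state by a recursion
\begin{equation}
S_{n+1}=f(S_n,U_n,O_{n+1}), \label{agent}
\end{equation}
and runs Watkins' algorithm as though $\{S_n\}$ were a controlled Markov chain. The three processes take values in finite sets $\SA,\U,\OA$. Theorem 1 of \cite{CSBD} asserts that the iterates converge almost surely to the solution $Q^*$ of an averaged Bellman equation. Its main hypotheses are that the data are stationary and ergodic, that the law of the next observation is a continuous function of the infinite past, and that the stepsizes $a(n)$ satisfy the Robbins--Monro conditions.

We ask how much of this assertion can be kept. Throughout, the stepsizes are nonincreasing Robbins--Monro sequences. The memory of the environment is measured by $v_k$, the largest total variation change in the law of the next observation that can be caused by altering the past beyond lag $k$. Continuity of the kernel means that $v_k\to0$.

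We prove three results.
\begin{enumerate}
\item For every finite agent that satisfies the hypotheses of \cite{CSBD}, the iterates converge in probability. They converge almost surely if $na(n)$ is bounded, or if $\sum_n\prod_{k<n}(1-v_k)=\infty$, or if the kernel is strictly positive and $\sum_kv_k^2<\infty$ (Theorem \ref{thm:conv}).

\item When $na(n)\to\infty$, the second condition is exact. Below any nonincreasing null sequence in $(0,1)$ that violates it, there is an environment in which the iterates almost surely fail to converge, whichever finite agent is used (Theorem \ref{thm:renewal}).

\item The first condition is exact, and the third is sharp up to logarithmic factors. Whenever $na(n)$ is unbounded, there is a nearly uniform kernel with $v_k=O(k^{-1/2}\log^2k)$ for which Q-learning with uniform exploration, on any finite window of observations, infinitely often prefers an action that $Q^*$ rejects (Theorem \ref{thm:positive}).
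\end{enumerate}
In particular, Theorem 1 of \cite{CSBD} fails for $a(n)=(n+1)^{-\alpha}$ with any $1/2<\alpha<1$. Theorem 3 of \cite{CSBD}, which compares $Q^*$ with the optimal values, does not involve the iterates and is unaffected.

The closest convergence result is that of Kara and Y\"uksel \cite{KY}. They assume only ergodicity, but take the stepsize to be the reciprocal of the visit count. Our examples show that the polynomial rates familiar from the Markov case \cite{EM} cannot be substituted there (Remark \ref{rem:steps}). Later work treats function approximation under mixing assumptions \cite{Kara}, and the dependence on the ergodic class in which the noise starts \cite{Borkar26}. The failure exhibited here occurs within a single ergodic class with a trivial tail. The part of Theorem \ref{thm:conv} that does not involve $v_k$ is a routine use of the method of Kushner and Clark \cite{KC}. The two conditions on $v_k$ are the uniqueness criteria of Harris \cite{Harris} and of Johansson and \"Oberg \cite{JO} for chains of infinite order. What we add is that they still suffice with an arbitrary finite agent in the loop.

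Our counterexamples have two sets of ancestors. Moving averages of ergodic sequences can diverge when their windows are short compared with the elapsed time \cite{AdJ,BJR}, and heavy tailed renewal processes are a standard source of slow convergence in the strong law (see, e.g., \cite{Berbee}). The point here is to obtain divergence under a prescribed bound on the memory, and to do so even when all observations stay almost equally likely. For the latter we use the idea of Bramson and Kalikow \cite{BK} of passing a sign through majority votes on many scales. Berger, Hoffman and Sidoravicius \cite{BHS} developed that idea to obtain positive kernels with several stationary laws and $(v_k)\in\ell^{2+\epsilon}$. Several stationary laws are not by themselves what we need. We need one ergodic law that imitates another for long stretches, on a schedule matched to the stepsizes.

Section 2 sets up the model and proves the convergence results. Section 3 treats general continuous kernels. Section 4 treats strictly positive ones and collects the resulting thresholds. Section 5 lists what remains undecided, and a concentration estimate is deferred to the appendix.

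\section{When ergodicity is enough}

\subsection{The setting}

Let $H_n=((U_{n-1},O_n),(U_{n-2},O_{n-1}),\ldots)$ be the history, an element of the compact space $(\U\times\OA)^\infty$. Given the past up to and including $(S_n,H_n)$, the control $U_n$ has law $\phi(\cdot\mid S_n)$. Given $U_n$ as well, $O_{n+1}$ has law $p(\cdot\mid H_n,U_n)$. The state then moves by \eqref{agent}. For $k\ge0$ put
\[
v_k=\sup\; d_{TV}\big(p(\cdot\mid h,u),\,p(\cdot\mid h',u)\big),
\]
where the supremum is over all $u$ and all $h,h'$ that share their $k$ most recent pairs. We call the system \emph{admissible} if
\begin{itemize}
\item $v_k\to0$,
\item $\{(S_n,U_n,O_n)\}_{n\in\mathbb Z}$ is stationary and ergodic, and
\item $\pi(s,u):=P(S_n=s,U_n=u)>0$ for all $s,u$.
\end{itemize}
These are the hypotheses of \cite{CSBD}. That paper also uses triviality of the tail $\sigma$-field at $-\infty$ and that $S_n$ is a function of $H_n$. Our examples have both properties when the agent stores a window of observations and explores uniformly.

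Fix a reward $r:\SA\times\U\times\OA\to[0,1]$ and a discount factor $\gamma\in[0,1)$. The algorithm is
\begin{align}
Q_{n+1}(s,u)=Q_n(s,u)+a(n)\one\{S_n=s,U_n=u\}\Big[&r(S_n,U_n,O_{n+1})\nonumber\\
&+\gamma\max_{u'}Q_n(S_{n+1},u')-Q_n(s,u)\Big],\label{Q}
\end{align}
and we always assume
\begin{equation}
1\ge a(0)\ge a(1)\ge\cdots,\qquad \sum_na(n)=\infty,\qquad \sum_na(n)^2<\infty. \label{RM}
\end{equation}
The entries of the deterministic initial table $Q_0$, and hence those of every $Q_n$, lie in $[0,1/(1-\gamma)]$. The candidate limit $Q^*$ is the unique solution of
\begin{equation}
Q^*(s,u)=E\Big[r(S_n,U_n,O_{n+1})+\gamma\max_{u'}Q^*(S_{n+1},u')\,\Big|\,S_n=s,U_n=u\Big].\label{Bellman}
\end{equation}
All norms are maximum norms. Intervals are intervals of integers, and $a(I)=\sum_{n\in I}a(n)$.

\subsection{Sufficient conditions for convergence}

\begin{theorem}\label{thm:conv}
In every admissible system, $Q_n\to Q^*$ in probability. The convergence is almost sure under any one of the following conditions:
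\begin{enumerate}
\item[(i)] $\sup_n na(n)<\infty$;
\item[(ii)] $\sum_{n\ge1}\prod_{k<n}(1-v_k)=\infty$;
\item[(iii)] $\inf_{o,h,u}p(o\mid h,u)>0$ and $\sum_kv_k^2<\infty$.
\end{enumerate}
If $na(n)$ is nondecreasing, then $n^{-1}\sum_{k<n}\|Q_k-Q^*\|\to0$ a.s.\ in every admissible system.
\end{theorem}

The proof uses two lemmas. Let $W_n=(S_n,U_n,O_{n+1})$, and let $e_n$ be the vector with entries $\one\{W_n=w\}-P(W_0=w)$. For $T\ge1$ and large $n$, let $m=m(n,T)$ be the largest integer with $a([m,n))\ge T$. Then $a([m,n))\le T+1$, and $m\to\infty$ as $n\to\infty$. Put
\[
D_n(T)=\max_{I\subset[m,n)}\Big\|\sum_{k\in I}a(k)e_k\Big\|,
\]
where $I$ ranges over intervals. The first lemma is a standard tracking estimate (cf.\ \cite{KC}).

\begin{lemma}\label{lem:track}
Let $\kappa=(1-\gamma)\min_{s,u}\pi(s,u)$. There are deterministic constants $C_T$ such that
\[
\|Q_n-Q^*\|\le \frac{e^{-\kappa T}}{1-\gamma}+C_TD_n(T).
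\]
\end{lemma}

\begin{proof}
Write \eqref{Q} as $Q_{k+1}=Q_k+a(k)F(Q_k,W_k)$. On the cube containing the iterates, $F(\cdot,w)$ is bounded and $2$-Lipschitz. Let $\bar F(Q)=E[F(Q,W_0)]$, and define $\bar Q_m=Q_m$ and $\bar Q_{k+1}=\bar Q_k+a(k)\bar F(\bar Q_k)$. This recursion moves the entry $(s,u)$ a fraction $a(k)\pi(s,u)$ of the way to its image under the $\gamma$-contraction in \eqref{Bellman}. Hence it stays in the cube, and $\|\bar Q_n-Q^*\|\le e^{-\kappa T}/(1-\gamma)$. For $m\le l\le n$,
\[
Q_l-\bar Q_l=\sum_{k=m}^{l-1}a(k)\big(F(Q_k,W_k)-F(\bar Q_k,W_k)\big)+\sum_w\sum_{k=m}^{l-1}a(k)e_k(w)F(\bar Q_k,w).
\]
The sequence $F(\bar Q_k,w)$, $m\le k\le n$, has total variation $O(T)$. Summation by parts therefore bounds the last term by $O(T)D_n(T)$. The discrete Gronwall inequality finishes the proof.
\end{proof}

The pair $Y_n=(S_n,H_n)$ is a Markov chain on a compact space, and it is Feller because $p$ is continuous. Let $\mu$ be its stationary law in the given system. The chain may have other invariant laws.

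\begin{lemma}\label{lem:unique}
Under (ii) or (iii), $W_0$ has the same distribution under every invariant law of $\{Y_n\}$.
\end{lemma}

\begin{proof}
By ergodic decomposition, it suffices to compare $\mu$ with an ergodic invariant law $\nu$. Choose an agent state $s_0$ of positive $\nu$-probability. It also has positive $\mu$-probability, by admissibility.

\emph{Case (iii).} Let $\delta=\inf p$. By the ergodic theorem there are starting points $y,y'$, both with agent state $s_0$, from which the empirical distribution of $\{W_n\}$ converges a.s.\ to the law of $W_0$ under $\mu$ and under $\nu$, respectively. Suppose the chains started at $y$ and $y'$ have produced the same $W_0,\ldots,W_{k-1}$. Their agent states are then equal and their histories share $k$ pairs. The Hellinger affinity of their laws for $W_k$ is thus at least $\max\{\delta,1-v_k^2/(2\delta)\}$. The product of these numbers over all $k$ is positive, so the two laws of $(W_n)_{n\ge0}$ are not mutually singular. The two limits must therefore coincide.

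\emph{Case (ii).} We couple copies of the chain started from $\mu$ and $\nu$. Their agent states need never meet at a common time, so each copy runs on its own clock. Advance each copy separately until its agent state is $s_0$, and then make an \emph{attempt} as follows. After $k$ common moves within the attempt, the two laws of the next $W$ are at total variation distance at most $v_k$. They are therefore mixtures that give weight $1-v_k$ to a common law. Toss an independent coin with success probability $1-v_k$. On success, both copies make the same move, drawn from the common law. On failure, each moves by its own residual law and the attempt ends. Then return each copy to $s_0$ and repeat.

Every move has the correct conditional law, so each copy is a stationary ergodic chain on its own clock. The numbers $R_1,R_2,\ldots$ of common moves in successive attempts are i.i.d., with $P(R_i\ge n)=\prod_{k<n}(1-v_k)$. If some $R_i$ is infinite, the copies have the same limiting frequencies and we are done.

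Suppose instead that $R_i<\infty$ a.s. We argue as in \cite[Section 2]{BCJO}. Kesten \cite{Kesten} proved that positive i.i.d.\ variables $X_i$ with infinite mean satisfy $\limsup_i X_{i+1}/(X_1+\cdots+X_i)=\infty$ a.s. Put $T_i=\sum_{l\le i}(R_l+1)$. By (ii), $R_{i+1}\ge T_i$ infinitely often. Before attempt $i+1$, each copy has visited $s_0$ at most $T_i$ times. Since $s_0$ has positive frequency in both copies, both clocks then show $O(T_i)$. The copies thus share arbitrarily long stretches of $\{W_n\}$ whose lengths are at least a fixed fraction of their starting times. By the ergodic theorem, the empirical distributions on these stretches converge to the law of $W_0$ under $\mu$ and also to its law under $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By Lemma \ref{lem:track}, it suffices to show for each $T$ that $D_n(T)\to0$ in the relevant sense.

\emph{Convergence in probability.} Cut $[m,n)$ into blocks of length $B$. Any subinterval meets at most two blocks partially. On each full block, replace the stepsize by its first value, at a total cost of at most $Ba(m)$. This gives
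\[
D_n(T)\le3Ba(m)+\sum_ka(k)\|e_k+\cdots+e_{k+B-1}\|,
\]
where $k$ runs over the first points of the full blocks. Since $\sum_kBa(k)\le Ba(m)+T+1$,
\[
\limsup_nE[D_n(T)]\le(T+1)B^{-1}E\|e_0+\cdots+e_{B-1}\|.
\]
The right side tends to zero as $B\to\infty$, by the ergodic theorem.

\emph{Condition (i).} Let $\delta_m=\sup_{k\ge m}k^{-1}\|e_0+\cdots+e_{k-1}\|$, which tends to zero a.s. If $I\subset[m,n)$ starts at $i$, summation by parts gives $\|\sum_{k\in I}a(k)e_k\|\le\delta_m(a(I)+2ia(i))$. Hence $D_n(T)=O(\delta_m)$.

\emph{Conditions (ii) and (iii).} Let $\mathsf P$ be the transition operator of $\{Y_n\}$, and let $\psi(y)=E[e_0\mid Y_0=y]$. This function is continuous, and by Lemma \ref{lem:unique} it has mean zero under every invariant law. It follows that $\psi_B:=B^{-1}\sum_{i<B}\mathsf P^i\psi\to0$ uniformly. Indeed, for any points $y_B$, all weak limit points of $B^{-1}\sum_{i<B}\mathsf P^i(y_B,\cdot)$ are invariant. The bounded function $V=\sum_{i<B}(1-\frac{i+1}B)\mathsf P^i\psi$ satisfies $V-\mathsf PV=\psi-\psi_B$. Therefore
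\[
e_k=\psi_B(Y_k)+V(Y_k)-V(Y_{k+1})+M_{k+1},
\]
with bounded martingale differences $M_{k+1}$. The series $\sum_ka(k)M_{k+1}$ converges a.s.\ by \eqref{RM}, and the terms in $V$ contribute $O(a(m))$ to $D_n(T)$. So $\limsup_nD_n(T)\le(T+1)\sup_y\|\psi_B(y)\|$ a.s., for every $B$.

\emph{Averages.} If $ka(k)$ is nondecreasing, then $T+1\ge a(1)\log(n/m)$, and $a(k)\ge a(m)m/n$ on $[m,n)$. Hence $(n-m)a(m)\le C'_T$ for a constant $C'_T$. Put $\delta_{n,B}=\sup_{l\ge B}l^{-1}\|e_{n-l}+\cdots+e_{n-1}\|$. The unweighted sum of $e_k$ over any subinterval of $[m,n)$ has norm at most $2B+2(n-m)\delta_{n,B}$. Summation by parts gives
\[
D_n(T)\le2Ba(m)+2C'_T\delta_{n,B}.
\]
The sequence $\delta_{n,B}$ is stationary and ergodic in $n$, so its averages converge a.s.\ to $E[\delta_{0,B}]$. This tends to zero as $B\to\infty$, by the ergodic theorem in reversed time.
\end{proof}

\begin{remark}
The proof of Theorem 1 in \cite{CSBD} averages the noise against the given stationary law of the history chain. In general, averaging of Markov noise \cite[Chapter 8]{BorkarBook} allows every invariant law of the chain to appear in the limit. Ergodicity of the observed process does not exclude other invariant laws, and the next two sections show that they can affect the iterates.
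\end{remark}

\section{Oscillation beyond the Harris condition}

\begin{theorem}\label{thm:renewal}
Suppose that $na(n)\to\infty$. Let $\bar v_k\in(0,1)$ be nonincreasing and tend to zero, with $\sum_n\prod_{k<n}(1-\bar v_k)<\infty$. Then there are a kernel on $\OA=\{0,1\}$ with $v_k\le\bar v_k$, not depending on the controls, and a stationary observation process with this kernel and a trivial tail, with the following property. For the reward $\one\{O_{n+1}=0\}$, every $\gamma\in[0,1)$, and every finite agent and policy $\phi$ that form an admissible system with this process, $\{Q_n\}$ almost surely does not converge.
\end{theorem}

\begin{proof}
\emph{The environment.} Let $\ell(n)$ be the least $\ell$ with $a([n,n+\ell))\ge1$. This function is nondecreasing, and $\ell(n)=o(n)$ because $na(n)\to\infty$. Put $m_0=0$, and for $j\ge1$ choose $m_j$ such that
\begin{equation}
\ell(n)\le\max\{m_j,\lfloor n/4^j\rfloor\}\quad\text{for all }n\ge0.\label{mj}
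\end{equation}
For $k\ge0$ define
\[
\Lambda_j(k)=\prod_{m_j\le i<k}(1-\bar v_i),\qquad \lambda_j=\sum_{k\ge0}\Lambda_j(k),\qquad
\Lambda(k)=c\sum_{j\ge0}2^{-j}\frac{\Lambda_j(k)}{\lambda_j}.
\]
Here empty products equal $1$, each $\lambda_j$ is finite by hypothesis, and $c$ is chosen so that $\Lambda(0)=1$. Then $\sum_k\Lambda(k)=2c<\infty$. On the other hand, $\Lambda_j$ is constant up to $m_j$, so \eqref{mj} gives
\[
\sum_{n\ge0}\Lambda_j(\ell(n))\ge\sum_{n\ge0}\Lambda_j(\lfloor n/4^j\rfloor)=4^j\lambda_j
\]
for $j\ge1$. Consequently
\begin{equation}
\sum_n\Lambda(\ell(n))=\infty.\label{diverge}
\end{equation}
The hazard rate $h_k=1-\Lambda(k+1)/\Lambda(k)$ is a weighted average of the hazard rates of the $\Lambda_j$. Each of these is $0$ or $\bar v_k$, and that of $\Lambda_0$ is $\bar v_k$. Thus $0<h_k\le\bar v_k$.

Let the next observation be $1$ with probability $h_k$ if the observations so far end in exactly $k$ zeros, where $h_\infty=0$. Two histories that share their last $k$ observations either have the same kernel or both end in at least $k$ zeros. Hence $v_k\le\sup_{i\ge k}h_i\le\bar v_k$. On the nonnegative integers, the number $K_n$ of trailing zeros is an irreducible, aperiodic Markov chain with an invariant probability proportional to $\Lambda$. We use its stationary version, whose tail is trivial.

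\emph{Long runs.} Let $0\le\tau_1<\tau_2<\cdots$ be the nonnegative times at which a $1$ is observed, and let $G_i$ be the number of zeros that follow $\tau_i$. The $G_i$ are i.i.d.\ with $P(G_i\ge k)=\Lambda(k)$. By the strong law, there is an integer $C$ such that a.s.\ $\tau_i\le Ci$ eventually. By \eqref{diverge} and monotonicity, $\sum_i\Lambda(\ell(Ci))=\infty$. The second Borel--Cantelli lemma now shows that a.s.\ $G_i\ge\ell(\tau_i)$ infinitely often. So there are a.s.\ arbitrarily late intervals $I$ with $a(I)\ge1$ on which every reward equals $1$.

\emph{The iterates.} Since all $h_k$ are positive,
\[
\rho:=\max_{s,u}E[1-h_{K_n}\mid S_n=s,U_n=u]<1,
\]
and \eqref{Bellman} gives $(1-\gamma)\|Q^*\|\le\rho$. Put $\Sigma_n=\sum_{s,u}Q_n(s,u)$ and $y_n=Q^*(S_n,U_n)$. Suppose that $Q_n\to Q^*$ on a sample path that has the intervals just found. For $n$ in such an interval $I$,
\begin{align*}
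\Sigma_{n+1}-\Sigma_n&\ge a(n)\big[1+\gamma y_{n+1}-y_n-o(1)\big]\\
&\ge a(n)\big[1-\rho+\gamma(y_{n+1}-y_n)-o(1)\big].
\end{align*}
Summation by parts gives $|\sum_{n\in I}a(n)(y_{n+1}-y_n)|\le a(\min I)\|Q^*\|$, which tends to zero. Hence $\Sigma_n$ increases by at least $1-\rho-o(1)$ across $I$, contradicting its convergence.

Thus $P(Q_n\to Q^*)=0$. Since $Q_n\to Q^*$ in probability, the iterates a.s.\ have no other limit either.
\end{proof}

\begin{remark}
In \cite{CSBD} the stationary law is described as a limit of processes started from a constant past. The law above is obtained in this way from the past $(1,1,\ldots)$. The invariant law that disturbs the iterates is the one under which all observations are zero.
\end{remark}

\section{Strictly positive kernels}

In Section 3 the environment becomes almost deterministic during a long run. One might hope that a uniform amount of noise in every observation would restore convergence. It does not.

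\begin{theorem}\label{thm:positive}
Suppose that $\sup_nna(n)=\infty$, and let $\eta>0$. There is an environment with eight observations, $\U=\{-1,+1\}$, a reward depending only on $(U_n,O_{n+1})$, and a kernel not depending on the controls, such that the following hold.
\begin{enumerate}
\item[(a)] $|p(o\mid h,u)-1/8|\le\eta$ for all $o,h,u$, and $v_k=O(k^{-1/2}\log^2k)$.
\item[(b)] $O_n$ is a fixed function of the terms up to time $n$ of an i.i.d.\ sequence. In particular, $\{O_n\}$ is stationary and ergodic with a trivial tail.
\item[(c)] Let the controls be independent and uniform, let $\gamma\in[0,1)$, and let $S_n=(O_n,\ldots,O_{n-N+1})$ for any $N\ge0$. Then almost surely there is a state $s$ with $Q^*(s,+1)>Q^*(s,-1)$ such that $Q_n(s,+1)<Q_n(s,-1)$ for infinitely many $n$. Almost surely, neither the iterates nor their greedy policies converge.
\end{enumerate}
\end{theorem}

The time slots are shared among infinitely many levels. Each level holds a sign and broadcasts it through a small bias in its own slots. It obtains that sign by a majority vote over the recent slots of the level above. In this way a plus sign is handed down from infinitely high levels. A sparse set of levels occasionally invert the sign that they pass on. The inversions occupy a small total fraction of time, but they last long enough and come early enough to reverse what the algorithm has learnt.

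\subsection{The kernel}

An observation is a triple $O_n=(\xi_n,\zeta_n,x_n)\in\{0,1\}^2\times\{-1,+1\}$, and the reward is $\one\{U_n=x_{n+1}\}$. For a large integer $A$ and $j\ge1$, put
\[
L_j=2^{j+A},\qquad b_j=(j+A)^2L_j^{-1/2}.
\]
We take $A$ so large that $b_j$ is decreasing, $\sum_jb_j\le\min\{\eta,1/20\}$, and Lemma \ref{lem:vote} below holds.

\emph{Levels.} Suppose that $\xi_n,\xi_{n-1},\ldots$ begins with exactly $d$ zeros. Let $J_n\in[2^d,2^{d+1})$ be the integer with binary digits $\xi_{n-d},\xi_{n-d-1},\ldots,\xi_{n-2d}$, the first being the most significant. If all the bits are zero, put $J_n=\infty$. The event $\{J_n=j\}$ prescribes the last $2\lfloor\log_2j\rfloor+1$ bits. For fair independent bits, its probability $q_j$ is at least $1/(2j^2)$.

\emph{Inversions.} Choose times $n_i$ and levels $j_i$, $i\ge1$, such that $\ell_i:=L_{j_i}$ satisfies
\begin{equation}
\ell_i\,a(n_i)\ge i,\qquad 4^{i+10}\ell_i\le n_i\le\ell_{i+1}.\label{scales}
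\end{equation}
To do so, put $n_0=L_1$ and pick $n_i$ with $1/a(n_i)\ge n_{i-1}$ and $n_ia(n_i)\ge2i\,4^{i+10}$. Then let $\ell_i$ be the least $L_j$ that is at least $i/a(n_i)$. This is the only use of the unboundedness of $na(n)$.

Define $t_i$ by $2^{-t_i}=2^{-i-10}/\ell_i$. Since $j_i\ge i$ and $A$ is large, $t_i\le\ell_i$. A \emph{marker of type $i$} ends at time $m$ if $(\zeta_{m-t_i+1},\ldots,\zeta_m)=(0,1,1,\ldots,1)$. Put $\theta_j(n)=-1$ if $j=j_i$ for some $i$ and a marker of type $i$ ends in $(n-2\ell_i,n]$. Otherwise put $\theta_j(n)=+1$.

\emph{Votes.} With $\sgn(0)=+1$, the sign held by level $j$ at time $n$ is
\begin{equation}
\sigma_j(n)=\theta_j(n)\,\sgn\Big(\sum_{m=n-L_j}^{n-1}x_{m+1}\one\{J_m=j+1\}\Big).\label{vote}
\end{equation}
Given the past, the three components of $O_{n+1}$ are independent. The bits $\xi_{n+1},\zeta_{n+1}$ are fair, and $x_{n+1}$ has mean $b_{J_n}\sigma_{J_n}(n)$, read as $0$ if $J_n=\infty$.

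\begin{proof}[Proof of Theorem \ref{thm:positive}(a)]
Each observation has probability within $b_1/8$ of $1/8$. The event $\{J_n=j\}$ and the sign $\sigma_j(n)$ are determined by the last $3L_j$ observations. Consider two histories that share their last $k$ observations, and let $j$ be least with $3L_j>k$. If either has $J_n<j$, their kernels coincide. Otherwise the mean of $x_{n+1}$ is at most $b_j$ in absolute value for both. Hence $v_k\le b_j=O(k^{-1/2}\log^2k)$.
\end{proof}

\subsection{The stationary law}

Let $\xi_n,\zeta_n$ be fair bits and let $\omega_n$ be uniform on $[0,1]$, all independent, for $n\in\mathbb Z$. Put $\epsilon_{n+1}=+1$ if $\omega_{n+1}\le(1+b_{J_n})/2$, and $\epsilon_{n+1}=-1$ otherwise. We shall solve \eqref{vote} together with
\begin{equation}
x_{n+1}=\sigma_{J_n}(n)\,\epsilon_{n+1}.\label{emit}
\end{equation}
Call the vote $(j,n)$ \emph{reliable} if
\[
\sum_{m=n-L_j}^{n-1}\epsilon_{m+1}\one\{J_m=j+1\}>0.
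\]
Let $\RA_j(n)$ be the event that the vote $(l,m)$ is reliable for all $l\ge j$ and all $m\in[n-L_l,n]$. It depends only on $\xi$ and $\omega$. The next estimate is proved in the appendix.

\begin{lemma}\label{lem:vote}
If $A$ is large enough, then $P(\RA_j(n)^c)\le q_j/100$ for all $j$ and $n$.
\end{lemma}

The sign $\theta_{j_i}$ equals $+1$ throughout $[n-\ell_i,n]$ unless a marker of type $i$ ends in $(n-3\ell_i,n]$. Moreover,
\begin{equation}
\sum_{i\ge1}P\big(\text{a marker of type $i$ ends in }(n-3\ell_i,n]\big)\le\sum_{i\ge1}3\cdot2^{-i-10}<\frac1{100}.\label{rare}
\end{equation}

\begin{lemma}\label{lem:law}
Equations \eqref{vote} and \eqref{emit} have a solution in which each $\sigma_j(n)$ is a function of $(\xi_{n-k},\zeta_{n-k},\omega_{n-k})_{k\ge0}$ that does not depend on $n$. Almost surely, if $\RA_j(n)$ occurs and $\theta_l$ is constant on $[n-L_l,n]$ for each $l\ge j$, then
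\begin{equation}
\sigma_j(n)=\prod_{l\ge j}\theta_l(n),\label{product}
\end{equation}
where only finitely many factors equal $-1$.
\end{lemma}

\begin{proof}
Substituting \eqref{emit} into \eqref{vote} expresses $\sigma_l$ on $[n-L_l,n]$ in terms of the i.i.d.\ variables and of $\sigma_{l+1}$ on $[n-2L_l,n]=[n-L_{l+1},n]$. This recursion propagates signs in the following sense. Suppose that $\sigma_{l+1}\equiv s$ on $[n-L_{l+1},n]$, and that on $[n-L_l,n]$ the votes of level $l$ are reliable and $\theta_l\equiv t$. Then $\sigma_l\equiv st$ on $[n-L_l,n]$.

For $M\ge1$, set $\sigma^M_l\equiv+1$ for $l\ge M$, and define the lower levels by the recursion. Fix $n$. By Lemma \ref{lem:vote}, \eqref{rare} and the Borel--Cantelli lemma, there is a.s.\ an $l_0$ such that $\RA_{l_0}(n)$ occurs and $\theta_l\equiv+1$ on $[n-L_l,n]$ for all $l\ge l_0$. By propagation, $\sigma^M_l\equiv+1$ on $[n-L_l,n]$ for all $l,M\ge l_0$. Hence no $\sigma^M_j(n)$ depends on $M$ once $M\ge l_0$.

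The limits $\sigma_j(n)$ satisfy the recursion and depend on the i.i.d.\ variables as stated. Propagating downwards from level $l_0$ gives \eqref{product}.
\end{proof}

Given the i.i.d.\ variables up to time $n$, the sign $x_{n+1}$ has mean $b_{J_n}\sigma_{J_n}(n)$, and by \eqref{vote} this is a function of the past observations. The process therefore has the prescribed kernel, and part (b) of Theorem \ref{thm:positive} follows.

\subsection{The behaviour of the iterates}

Fix $N\ge0$. The system in part (c) is admissible, because every window has positive probability and the joint process is a factor of an i.i.d.\ sequence. Let $\ZA$ be the set of windows in which all $\xi$-bits and all $\zeta$-bits are zero. Let $E_n$ be the event $\{\zeta_n=\cdots=\zeta_{n-N+1}=0\}$. Then
\[
\{S_n\in\ZA\}=E_n\cap\{J_n\ge2^N\}.
\]
On $E_n$ no marker ends at any of the last $N$ times, and markers that end earlier are independent of $E_n$. Thus \eqref{rare} also holds conditionally on $E_n$. Define
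\[
g_n=\one\{S_n\in\ZA\}\,b_{J_n}\sigma_{J_n}(n),\qquad c=2^{-N}\sum_{j\ge2^N}q_jb_j>0.
\]
We first show that $Q^*$ prefers the action $+1$ on $\ZA$, and then that the data repeatedly favour $-1$ there.

\begin{lemma}\label{lem:plus}
$Q^*(s,+1)>Q^*(s,-1)$ for every $s\in\ZA$.
\end{lemma}

\begin{proof}
The controls are independent of the observations and do not enter the state. Hence \eqref{Bellman} gives $Q^*(s,+1)-Q^*(s,-1)=E[x_{n+1}\mid S_n=s]$. For $j\ge2^N$ let $C_j=E_n\cap\{J_n=j\}$, so that $P(C_j)=2^{-N}q_j$. Since $\zeta$ is independent of $(\xi,\omega)$, Lemma \ref{lem:vote}, \eqref{rare} and \eqref{product} give
\[
P(\sigma_j(n)=-1\mid C_j)\le1/50.
\]

On $C_j$, the number of trailing zeros of $\xi$ falls by one at each of the $N$ steps back from time $n$. The levels $J_{n-1},\ldots,J_{n-N}$ are therefore distinct and smaller than $j$. Condition on all of $\xi$ and $\zeta$, and on $\omega_m$ for $m\le n-N$. On $C_j$ this determines $\sigma_j(n)$, because none of $x_{n-N+1},\ldots,x_n$ takes part in its vote. The conditional probability that these $N$ signs match $s$ lies between $2^{-N}\prod_l(1-b_l)\ge0.9\cdot2^{-N}$ and $2^{-N}\prod_l(1+b_l)\le1.1\cdot2^{-N}$. Consequently
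\begin{align*}
E[x_{n+1}\one\{S_n=s\}]&=\sum_{j\ge2^N}b_jE[\sigma_j(n)\one_{C_j}\one\{S_n=s\}]\\
&\ge2^{-N}\sum_{j\ge2^N}b_jP(C_j)\,(0.9\cdot0.98-1.1\cdot0.02)>0.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:minus}
Almost surely, $\inf_I\sum_{n\in I}a(n)(g_n+c/4)=-\infty$, where $I$ ranges over finite intervals of nonnegative integers.
\end{lemma}

\begin{proof}
Fix a large $i$, with $\ell_i\ge N$. Let $\tau$ be the first nonnegative time at which a marker of type $i$ ends, and put $I=[\tau+\ell_i,\tau+2\ell_i)$. Let $\Omega_i$ be the event that $\tau\le n_i/2$ and that, for every $k>i$, no marker of type $k$ ends in $(-3\ell_k,n_i]$.

By \eqref{scales}, the number of markers of type $i$ ending in $[0,n_i/2]$ has mean at least $2^{i+9}$. Two such markers cannot overlap, so the variance is at most the mean. Chebyshev's inequality and a union bound give
\[
P(\Omega_i^c)\le2^{-i-9}+\sum_{k>i}4\cdot2^{-k-10}\longrightarrow0.
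\]
On $\Omega_i$ we have $I\subset[0,n_i]$, and hence $a(I)\ge\ell_ia(n_i)\ge i$.

For $n\in I$, let $B_n$ be the event that at least one of the following occurs:
\begin{itemize}
\item $J_n>j_i$;
\item $\RA_{J_n}(n)$ fails;
\item for some $k<i$, a marker of type $k$ ends in $(n-3\ell_k,n]$.
\end{itemize}
The marker at $\tau$ makes $\theta_{j_i}\equiv-1$ on $[n-\ell_i,n]$. On $\Omega_i\setminus B_n$, every other $\theta_l$ equals $+1$ on $[n-L_l,n]$, so $\sigma_{J_n}(n)=-1$ by \eqref{product}. Thus on $\Omega_i$,
\[
g_n\le\hat g_n:=\one_{E_n}\one\{J_n\ge2^N\}\,b_{J_n}(2\cdot\one_{B_n}-1),\qquad n\in I.
\]

We have $n\ge\tau+\ell_i$, and $4\ell_k\le\ell_i$ for $k<i$. So $\hat g_n$ involves only $\xi$, $\omega$ and the $\zeta$-bits after $\tau$. Given $\tau$, these variables have their original law. Lemma \ref{lem:vote} and the conditional form of \eqref{rare} therefore give
\[
E[\hat g_n\mid\tau]\le-c+2\big(b_{j_i}+c/50\big)\le-0.9\,c
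\]
for large $i$. The average $X=a(I)^{-1}\sum_{n\in I}a(n)\hat g_n$ has weights determined by $\tau$, so $E[X]\le-0.9c$. Since $X\ge-1$, it follows that $P(X\le-c/2)\ge0.4c$. On $\Omega_i\cap\{X\le-c/2\}$,
\[
\sum_{n\in I}a(n)(g_n+c/4)\le-\frac c4\,a(I)\le-\frac{ci}4.
\]

By Fatou's lemma, this happens for infinitely many $i$ with probability at least $0.4c$. So the event in the statement has positive probability. That event is also invariant under the time shift, because $g_n$ is bounded and $\sum_n|a(n)-a(n+1)|\le1$. By ergodicity its probability is one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}(c)]
Put $d_n(s)=Q_n(s,+1)-Q_n(s,-1)$ and $\Sigma_n=\sum_{s\in\ZA}d_n(s)$. By \eqref{Q},
\[
\Sigma_{n+1}-\Sigma_n=a(n)\one\{S_n\in\ZA\}\,U_n\Big[\one\{U_n=x_{n+1}\}+\gamma\max_uQ_n(S_{n+1},u)-Q_n(S_n,U_n)\Big].
\]
Given $H_n$, the control $U_n$ is a fair sign independent of $O_{n+1}$, so the term with $\gamma$ has conditional mean zero. Hence
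\[
\Sigma_{n+1}-\Sigma_n=\frac{a(n)}2\big(g_n-\one\{S_n\in\ZA\}d_n(S_n)\big)+a(n)M_{n+1},
\]
with bounded martingale differences $M_{n+1}$. The series $\sum_na(n)M_{n+1}$ converges a.s.

Suppose that on a sample path $d_n(s)\ge0$ for all $s\in\ZA$ and all large $n$. Outside a null set, Lemma \ref{lem:minus} then shows that $\Sigma_n$ falls by arbitrarily large amounts. This is impossible, because $\Sigma_n$ is bounded. So a.s.\ some $s\in\ZA$ has $d_n(s)<0$ infinitely often, and Lemma \ref{lem:plus} gives the first assertion.

By Theorem \ref{thm:conv}, a subsequence of $\{Q_n\}$ converges to $Q^*$ a.s. Hence $d_n(s)>0$ infinitely often as well, and neither the iterates nor the greedy action at $s$ converge.
\end{proof}

\subsection{The resulting thresholds}

\begin{corollary}\label{cor}
Fix stepsizes satisfying \eqref{RM}. Call a class of admissible systems \emph{safe} if $Q_n\to Q^*$ a.s.\ in each of its members, for every reward and discount factor.
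\begin{enumerate}
\item[(a)] The class of all admissible systems is safe if and only if $\sup_nna(n)<\infty$. The same holds for the class with strictly positive kernels.
\item[(b)] Let $na(n)\to\infty$, and let $\bar v_k\in(0,1)$ be nonincreasing and tend to zero. The class with $v_k\le\bar v_k$ for all $k$ is safe if and only if $\sum_n\prod_{k<n}(1-\bar v_k)=\infty$.
\item[(c)] Let $\sup_nna(n)=\infty$. The class with strictly positive kernels and $v_k=O(k^{-\beta})$ is safe for $\beta>1/2$ and is not safe for $0<\beta<1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Safety follows in each case from Theorem \ref{thm:conv}. Its failure follows from Theorem \ref{thm:positive} in (a) and (c), and from Theorem \ref{thm:renewal} in (b).
\end{proof}

For example, when $na(n)\to\infty$, the bound $\bar v_k=C/(k+C+1)$ guarantees convergence exactly when $C\le1$.

\begin{remark}\label{rem:steps}
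An environment built above for the stepsizes $a$ also works for any $a'$ that satisfies \eqref{RM} and $\liminf_na'(n)/a(n)>0$. Indeed, the proofs need only that $a'(I)$ is bounded below on the long runs in Theorem \ref{thm:renewal}, and that $\ell_ia'(n_i)\to\infty$ in Theorem \ref{thm:positive}. Taking $a(n)=\log(n+3)/(n+3)$ gives a single environment for all the sequences $(n+1)^{-\alpha}$, $1/2<\alpha<1$.

Convergence to $Q^*$ also fails if the stepsize at $(s,u)$ is the number of visits to $(s,u)$ raised to the power $-\alpha$. By the ergodic theorem this stepsize is $(1+o(1))\pi(s,u)^{-\alpha}n^{-\alpha}$. In either definition of $\Sigma_n$, multiply the entry $(s,u)$ by $\pi(s,u)^\alpha$. The formulas for the increments of $\Sigma_n$ then change by $o(n^{-\alpha})$. This is absorbed by the margin $1-\rho$ in Theorem \ref{thm:renewal} and by the margin $c/4$ in Lemma \ref{lem:minus}.
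\end{remark}

\section{Future Directions}

\subsection{The boundary cases}

For strictly positive kernels, our results identify the critical exponent but leave a logarithmic gap between square summable memory and $v_k=O(k^{-1/2}\log^2k)$. For general kernels, Corollary \ref{cor}(b) assumes $na(n)\to\infty$. When $na(n)$ is large only along a sparse subsequence, the exact criterion may involve the stepsizes and the memory jointly. We have not determined it.

\subsection{Agent design}

Theorem \ref{thm:renewal} shows that no finite agent state, however nearly sufficient, restores almost sure convergence in general. For strictly positive kernels we have proved the corresponding statement only for windows of observations under uniform exploration. It would be interesting to know whether one positive kernel can defeat every finite agent. A designer who has no information on the memory of the environment still has two remedies from Theorem \ref{thm:conv}: use stepsizes of order $1/n$, or keep polynomial stepsizes and report the average of the iterates.

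\appendix
\section{A bound on unreliable votes}

\begin{proof}[Proof of Lemma \ref{lem:vote}]
Let $K$ be the number of $m\in[n-L_j,n)$ with $J_m=j+1$. The event $\{J_m=j+1\}$ has probability at least $1/(2(j+1)^2)$. It depends on $\lambda=2\lfloor\log_2(j+1)\rfloor+1\le3\sqrt{j+1}$ consecutive bits, so these events are independent at times spaced $\lambda$ apart. Thus $K$ dominates a binomial variable whose mean is at least
\[
\bar K_j=\frac{L_j}{6(j+1)^{5/2}}.
\]
Chernoff's bound gives $P(K\le\bar K_j/2)\le e^{-\bar K_j/8}$.

Given $\xi$, the $K$ signs $\epsilon_{m+1}$ in the vote are independent with mean $b_{j+1}$. By Hoeffding's inequality, their sum is nonpositive with probability at most $\exp(-Kb_{j+1}^2/2)$. Also,
\[
\bar K_jb_{j+1}^2=\frac{(j+1+A)^4}{12(j+1)^{5/2}}\ge\frac{(j+A)^{3/2}}{12}.
\]
For $A$ large, and simultaneously for all $j\ge1$, we obtain
\[
P\big((j,n)\text{ is not reliable}\big)\le e^{-\bar K_j/8}+e^{-(j+A)^{3/2}/48}\le L_j^{-3}.
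\]
A union bound now gives $P(\RA_j(n)^c)\le\sum_{l\ge j}(L_l+1)L_l^{-3}\le3L_j^{-2}$. For $A$ large this is at most $1/(200j^2)\le q_j/100$.
\end{proof}

\end{document}
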